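# On the Lavrentiev Gap and the Euler–Lagrange Equation for Vector-Valued Problems without a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of $\int_\Omega(|\nabla u|^p+j(u))\,dx-\langle g,u\rangle$ on $W^{1,p}_0(\Omega;R^N)$, where $\Omega\subset R^m$ is a bounded Lipschitz domain and $j\ge0$ is continuous. If $p\notin\{2,\dots,m\}$, smooth maps are dense in energy for every such $j$. If $p\in\{2,\dots,m\}$, the same holds provided $j(\xi)\le C\exp(C|\xi|^{p/(p-1)})$. For these integers and $N>p$ the exponent $p/(p-1)$ is sharp. Beyond it we construct a coercive real-analytic potential and a smooth load for which a Lavrentiev gap occurs and no global minimizer satisfies the Euler–Lagrange equation in distributions. This happens already for the Dirichlet integral of maps from a planar domain into $R^3$.

**Key words:** Global Optimization Problem, Lavrentiev Gap, Euler–Lagrange Equation, Hemivariational Inequality

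## 1 Introduction

This paper deals with two questions about integral functionals on vector-valued Sobolev spaces. Can the global minimum be approached through bounded functions? Does some global minimizer satisfy the Euler–Lagrange equation, or the inclusion that replaces it for nonsmooth potentials?

Naniewicz [13], building on work of Hedberg [11], Webb [16] and Brézis and Browder [7], answered both affirmatively for potentials $j$ satisfying the generalized sign condition $j^0(\xi;-\xi)\le\beta(1+|\xi|)$, where $j^0$ is Clarke's directional derivative. He also assumed a second unilateral growth restriction and a truncation property of the space. Existence of a minimizer needs only a lower bound on $j$. It is therefore natural to ask whether the other restrictions on $j$ belong to the problem or only to the method.

Let $\Omega\subset R^m$ be a bounded Lipschitz domain, let $1\le p<\infty$, and put $V=W^{1,p}_0(\Omega;R^N)$. For a continuous $j:R^N\to[0,\infty)$ and $g\in V^\star$ define

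$$I(u)=\int_\Omega\big(|\nabla u|^p+j(u)\big)\,dx-\langle g,u\rangle\in R\cup\{+\infty\}.\tag{1.1}$$

For $p>1$ we write $p'=p/(p-1)$ and $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$, and we consider two problems. In the second, $j$ is locally Lipschitz and $\partial j$ is its Clarke gradient.

**Problem (P)** Find $u\in V$ with $I(u)=\inf_VI$.

**Problem (Q)** Find $u\in V$ and $\chi\in L^1_{loc}(\Omega;R^N)$ with

$$-p\,\Delta_pu+\chi=g\ \text{ in distributions},\qquad \chi\in\partial j(u)\ \text{ a.e.}\tag{1.2}$$

Problem (P) is solvable by the direct method. Problem (Q) asks less than the problem of the same name in [13]. We say that $I$ has a *Lavrentiev gap* if

$$\inf_VI<\inf_{V\cap L^\infty}I.$$

The answers turn out to depend on whether $p$ is an integer. In Section 2 we prove that there is no gap, for any $N$ and $g$, under either of the following hypotheses.

**(A)** $p\notin\{2,\dots,m\}$.

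**(B)** $p\in\{2,\dots,m\}$ and $j(\xi)\le C\exp(C|\xi|^{p'})$ for some $C$.

Hypothesis (A) places no restriction on $j$. The growth allowed in (B) does not depend on $m$ and includes all nonnegative polynomials.

The main result is in Section 3. For $p\in\{2,\dots,m\}$ and $N>p$ we construct a smooth $g$ and a real-analytic $j$, with $|\xi|^2\le j(\xi)\le C_s\exp(|\xi|^s)$ for every $s>p'$, such that $I$ has a gap and (P) and (Q) have no common solution. Section 4 gives a version without load and compares the results with earlier work.

We write $T_R\xi=\xi\min\{1,R/|\xi|\}$ for the truncation of a vector or a scalar. Two classical theorems will be used.

- *Trudinger* [15]: if $p\ge2$ is an integer, $D\subset R^p$ is a cube and $u\in W^{1,p}(D)$, then $\exp(c|u|^{p'})\in L^1(D)$ for every $c>0$.
- *Whitney* [17]: every continuous function on $R^N$ is a uniform limit on $R^N$ of real-analytic functions.

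## 2 Approximation in Energy and the Global Optimization Problem

Without a sign condition, truncation may move the values of $u$ to places where $j$ is very large. We therefore deform the domain, so that only values already taken by $u$ are used. The deformation is the projection of Federer and Fleming [9] onto a skeleton, which was applied to manifold-valued maps in [3, 8].

Let $1\le p<m$ and let $k$ be the integer part of $p$. For $x\in[-\frac12,\frac12]^m$ let $\lambda(x)$ be the $(k+1)$-th smallest of $|x_1|,\dots,|x_m|$. Where $\lambda(x)>0$, put

$$\pi_i(x)=\tfrac12T_1\big(x_i/\lambda(x)\big),\qquad i=1,\dots,m.$$

Extend $\lambda$ and $\theta(x)=\pi(x)-x$ periodically to $R^m$. Then $\pi$ is locally Lipschitz outside the set $\{\lambda=0\}$, which has codimension $k+1\ge2$, and $|D\pi|\le C/\lambda$. Since $p<k+1$, we have $|D\pi|^p\in L^1(\mathbb T)$, where $\mathbb T=R^m/Z^m$.

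The map $\pi$ carries Lebesgue measure on the unit cube to a multiple of $\mathcal H^k$ on its $k$-dimensional faces. To see this, fix which $k$ coordinates are smallest in modulus, and fix the values of the others. The former range over $(-\lambda,\lambda)^k$, which $\pi$ maps onto a face by a dilation.

For $\varepsilon>0$ and $a\in\mathbb T$ set

$$X_\varepsilon(x,a)=x+\varepsilon\,\theta(x/\varepsilon+a).$$

**Lemma 2.1** Let $1\le p<m$, let $u\in W^{1,p}(R^m;R^N)$ have compact support, and put $v_\varepsilon=u\circ X_\varepsilon$.

(i) For every $f\in L^1(R^m)$ we have $f\circ X_\varepsilon\to f$ in $L^1(R^m\times\mathbb T)$ as $\varepsilon\to0$.

(ii) For a.e. $a$ we have $v_\varepsilon(\cdot,a)\in W^{1,p}$. The functions $|\nabla_xv_\varepsilon|^p$, $\varepsilon>0$, are equi-integrable on $R^m\times\mathbb T$.

(iii) If $p\notin\{2,3,\dots\}$, then $v_\varepsilon(\cdot,a)$ is bounded for a.e. $a$. Otherwise, for a.e. $a$, the function $\exp(c|v_\varepsilon(\cdot,a)|^{p'})$ is locally integrable for every $c$.

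*Proof.* Put $b=x/\varepsilon+a\in\mathbb T$. Both maps in the chain

$$(x,a)\mapsto(x,b)\mapsto(x+\varepsilon\theta(b),b)$$

preserve the measure of $R^m\times\mathbb T$. In particular

$$\iint|f\circ X_\varepsilon-f|\,dx\,da=\int_{\mathbb T}\|f(\cdot+\varepsilon\theta(b))-f\|_{L^1}\,db.$$

Since $\theta$ is bounded, (i) follows.

For smooth $u$, the map $v_\varepsilon(\cdot,a)$ is bounded and locally Lipschitz outside a set of codimension at least two. It belongs to $W^{1,p}$, and

$$\nabla_xv_\varepsilon=\nabla u(X_\varepsilon)\,D\pi(b).\tag{2.1}$$

By measure preservation, $v_\varepsilon$ and the right side of (2.1) depend continuously in $L^p(R^m\times\mathbb T)$ on $u\in W^{1,p}$. Hence (2.1) holds for general $u$ and a.e. $a$. The majorant $|\nabla u(X_\varepsilon)|^p|D\pi(b)|^p$ has the same distribution as the fixed integrable function $|\nabla u(x)|^p|D\pi(b)|^p$. This gives (ii).

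Finally, $X_\varepsilon(\cdot,a)$ takes its values in a translated lattice of $k$-planes, finitely many of which meet the support of $u$. For a.e. $a$, the restriction of $u$ to each plane lies in $W^{1,p}(R^k)$. It is bounded if $p>k$ or $p=k=1$, and Trudinger's theorem applies if $p=k\ge2$. The description of the image measure of $\pi$ transfers these properties to $v_\varepsilon(\cdot,a)$. ∎

**Theorem 2.2** Let $j\ge0$ be continuous and assume (A) or (B). For every $u\in V$ with $j(u)\in L^1(\Omega)$ there are $u_n\in C_c^\infty(\Omega;R^N)$ such that

$$u_n\to u\ \text{ in }V,\qquad j(u_n)\to j(u)\ \text{ in }L^1(\Omega).\tag{2.2}$$

In particular, $I$ has no Lavrentiev gap.

*Proof.* The convergence (2.2) is metrizable, so we may approximate in stages.

*Step 1.* Extend $u$ by zero. Since $\Omega$ is Lipschitz, there is a smooth vector field, transversal to $\partial\Omega$, whose flow $F_s$ maps $\overline\Omega$ into $\Omega$ for small $s>0$. The maps $u\circ F_s^{-1}$ converge to $u$ in the sense (2.2). We may thus assume that $u$ has compact support in $\Omega$.

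Call a compactly supported $z\in V$ *moderate* if it is bounded, in case (A), or if $\exp(c|z|^{p'})\in L^1(\Omega)$ for every $c$, in case (B). For such $z$, dominated convergence gives $T_Rz\to z$ in the sense (2.2), and $T_Rz$ can be mollified. It therefore suffices to approximate $u$ by moderate maps. If $p\ge m$, then $u$ itself is moderate. Assume from now on that $p<m$.

*Step 2.* Fix $\eta>0$. By Lemma 2.1(ii) there is $\mu>0$ such that

$$\iint_F\big(|\nabla_xv_\varepsilon|^p+|\nabla u|^p\big)\le\eta\tag{2.3}$$

for all $\varepsilon$ and all $F\subset R^m\times\mathbb T$ of measure at most $2\mu$. Choose $R$ with $|\{|u|>R\}|\le\mu$ and put $w=T_Ru$. Then $|\nabla w|\le|\nabla u|$ and $\int|\nabla w-\nabla u|^p\le2^p\eta$.

Next choose $\delta\in(0,\frac12)$ such that $|j(\xi)-j(\xi')|\le\eta$ whenever $|\xi|,|\xi'|\le R+1$ and $|\xi-\xi'|\le2\delta$. Define

$$\Theta(\xi)=\min\{1,(|\xi|/\delta-1)_+\}\,\xi,\qquad z_\varepsilon=w+\Theta(v_\varepsilon-w).$$

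Where $|v_\varepsilon-w|\ge2\delta$, we have $z_\varepsilon=v_\varepsilon$. Elsewhere both values have modulus at most $R+1$ and differ by at most $2\delta$. Hence

$$|z_\varepsilon-v_\varepsilon|\le1,\qquad |j(z_\varepsilon)-j(v_\varepsilon)|\le\eta.\tag{2.4}$$

By Lemma 2.1(iii), $z_\varepsilon(\cdot,a)$ is moderate for small $\varepsilon$ and a.e. $a$.

*Step 3.* By Lemma 2.1(i), the set $F=\{|v_\varepsilon-w|>\delta\}$ has measure at most $2\mu$ for small $\varepsilon$. The map $\Theta$ is 3-Lipschitz, and $z_\varepsilon=w$ outside $F$. Thus (2.3) yields $\iint|\nabla_xz_\varepsilon-\nabla w|^p\le C\eta$. Using (2.4), and Lemma 2.1(i) with $f=j(u)-j(0)$, we obtain for small $\varepsilon$

$$\int_{\mathbb T}\int_\Omega\big(|\nabla_xz_\varepsilon-\nabla u|^p+|j(z_\varepsilon)-j(u)|\big)\,dx\,da\le C\eta,$$

where $C=C(p,\Omega)$. A suitable $a$ gives the required moderate approximation. ∎

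## 3 Failure of the Variational Properties

In this section $p\ge2$ is an integer. Points of $R^{p+1}$ are written $(y,t)$ with $y\in R^p$. We put $D=(-2,2)^p$ and denote by $B$ the open unit ball of $R^p$.

The potential will be concentrated around an infinite binary tree. An unbounded map can span a sphere linked with the trunk while avoiding the tree, by following all branches to infinity. A bounded map has to cross the tree, and we shall make every way of doing so expensive.

Set $h_0=-\infty$ and

$$h_k=4^{k^3}\quad(k\ge1),\qquad \varepsilon_k=4^{-k-4}\,h_{k+1}^{-1/(p-1)}\quad(k\ge0).\tag{3.1}$$

For $\omega\in\{-1,1\}^{\mathbb N}$ define the 1-Lipschitz curve

$$\gamma_\omega(t)=\sum_{i\ge1}\omega_i\min\{(t-h_i)_+,4^{-i}\}\,e_1,\qquad t\in R.$$

The tree and its overlapping levels are

$$\Gamma=\{(\gamma_\omega(t),t):\omega\in\{-1,1\}^{\mathbb N},\ t\in R\},\qquad \Gamma_k=\Gamma\cap\{h_k-1\le t\le h_{k+1}+1\}.$$

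Note that $\Gamma$ lies in the hyperplane $\{y_p=0\}$.

For a word $w\in\{-1,1\}^k$ put $c_w=\sum_{i\le k}w_i4^{-i}e_1$. Distinct words of length $k$ give points at distance at least $2\cdot4^{-k}$. If $\omega$ begins with $w$, then

$$\gamma_\omega(t)=c_w\ \text{ for }h_k+1\le t\le h_{k+1},\qquad |\gamma_\omega(t)-c_w|\le\tfrac13\,4^{-k}\ \text{ for }t\ge h_k+1.\tag{3.2}$$

**Lemma 3.1** There is $u_0\in W^{1,p}_{loc}(R^p;R^{p+1})$ such that $u_0(x)=(x,0)$ outside $B$ and $\operatorname{dist}(u_0,\Gamma_k)\ge5\varepsilon_k$ a.e. for every $k\ge0$.

*Proof.* Put $a_0=0$ and $a_k=h_k+2$ for $k\ge1$. Let $u_0(x)=(x,0)$ outside $B_\emptyset=B(0,5\varepsilon_0)$. The distance condition holds there.

Suppose that, for a word $w$ of length $k$, we have a ball $B_w=B(x_w,r_k)$ with

$$u_0(x_w+r_k\vartheta)=(c_w+5\varepsilon_k\vartheta,\ a_k),\qquad|\vartheta|=1.$$

Consider the planar polygonal line with successive vertices

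$$(5\varepsilon_k,a_k),\quad(5\varepsilon_k,h_{k+1}-2),\quad(4^{-k},h_{k+1}-2),\quad(4^{-k},a_{k+1}).$$

Parametrize it as $(\varrho(s),\tau(s))$, $0\le s\le s_k$, with speed equal to $\varrho(s)$, and set

$$u_0(x_w+r_ke^{-s}\vartheta)=(c_w+\varrho(s)\vartheta,\ \tau(s)).$$

The image consists of a narrow cylinder, a flat annulus and a wide cylinder.

Map the remaining ball $B(x_w,r_ke^{-s_k})$ by a dilation and translation onto the disc $B(c_w,4^{-k})\times\{a_{k+1}\}$. Let $B_{w+}$ and $B_{w-}$ be the preimages of the discs of radius $5\varepsilon_{k+1}$ about $c_{w+}$ and $c_{w-}$. Outside these two balls, let $u_0$ be this affine map. Inside them, repeat the construction.

We check the distances using (3.2).

- Only $\Gamma_k$ comes closer than 1 to the narrow cylinder and the annulus. There it consists of vertical segments, at distance at least $5\varepsilon_k$.
- The same holds for the perforated disc, with $k+1$ in place of $k$.
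- Only $\Gamma_k$ and $\Gamma_{k+1}$ come closer than 1 to the wide cylinder. Their distance from it is at least $\frac23\,4^{-k}>5\varepsilon_k$.

On the shell we have $|\nabla u_0|=\sqrt p\,\varrho/|x-x_w|$. Since $\varrho\,ds$ is arc length along the polygonal line, (3.1) gives

$$\int_{B_w\setminus(B_{w+}\cup B_{w-})}|\nabla u_0|^p\le C\int_0^{s_k}\varrho^p\,ds+C4^{-kp}\le C\big(\varepsilon_k^{p-1}h_{k+1}+4^{-k(p-1)}\big)\le C4^{-k}.$$

There are $2^k$ words of length $k$, so the total energy in $B$ is finite.

Finally, $r_{k+1}\le r_k/4$. The compact set $\bigcap_k\bigcup_{|w|=k}\overline{B_w}$ therefore has zero length, and almost every line parallel to an axis misses it. Outside this set $u_0$ is locally Lipschitz. Integration along such lines shows that $u_0\in W^{1,p}_{loc}$. ∎

Let $Q\subset R^p$ be a cube and let $f=(y,t):\partial Q\to R^{p+1}\setminus\Gamma$ be continuous. Its *charge* is the integer-valued function

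$$q(\omega)=\deg\big(y-\gamma_\omega(t):\partial Q\to R^p\setminus\{0\}\big).$$

For $k\ge0$ let $G_k$ be the additive group of integer-valued functions of $\omega$ that depend only on $\omega_1,\dots,\omega_k$. Put $G_{-1}=\{0\}$. By the definition of $\gamma_\omega$, for $k\ge0$,

$$t\le h_{k+1}\ \text{ on }\partial Q\quad\Longrightarrow\quad q\in G_k.\tag{3.3}$$

The next lemma is where the branching of the tree is used.

**Lemma 3.2** Suppose that $q\in G_k\setminus G_{k-1}$ for some $k\ge0$ and that $\operatorname{diam}f(\partial Q)<4^{-k-2}$. Then both $\max_{\partial Q}y_p$ and $-\min_{\partial Q}y_p$ are at least $\operatorname{dist}(f(\partial Q),\Gamma_k)$.

*Proof.* Let $d=\operatorname{diam}f(\partial Q)$. If $k\ge1$, then $t>h_k$ somewhere by (3.3). Hence $t>h_k-1$ on $\partial Q$.

Choose $\omega$ with $q(\omega)\ne0$, and obtain $\omega'$ by reversing $\omega_{k+1}$. Then $q(\omega')=q(\omega)\ne0$. A map of nonzero degree and oscillation at most $2d$ has modulus at most $2d$ everywhere. Applying this to $y-\gamma_\omega(t)$ and $y-\gamma_{\omega'}(t)$ gives

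$$2\min\{(t-h_{k+1})_+,4^{-k-1}\}=|\gamma_\omega(t)-\gamma_{\omega'}(t)|\le4d<4^{-k-1}.$$

Thus $t<h_{k+1}+1$, and $(\gamma_\omega(t),t)\in\Gamma_k$ on all of $\partial Q$.

Since its degree is nonzero, $y-\gamma_\omega(t)$ points in the direction $e_p$ somewhere on $\partial Q$. At that point

$$y_p=|y-\gamma_\omega(t)|\ge\operatorname{dist}(f(\partial Q),\Gamma_k).$$

The direction $-e_p$ is treated in the same way. ∎

We call $u=(y,t)\in W^{1,p}(D;R^{p+1})$ *tame* if it is bounded or if

$$\liminf_{k\to\infty}\ \varepsilon_k^{-1/p}\int_{\{|y_p|<\varepsilon_k\}}|\nabla y_p|^p\,dx<\infty.\tag{3.4}$$

Condition (3.4) will be supplied by the Euler–Lagrange equation.

**Proposition 3.3** For every $E\ge1$ there are $\Lambda\ge1$ and a continuous $j_E:R^{p+1}\to[0,\infty)$ with the following properties.

(i) $j_E(u_0)=0$ a.e.

(ii) For every $s>p'$ there is $C_s$ with $j_E(\xi)\le C_s\exp(|\xi|^s)$.

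(iii) Every tame $u$ satisfies

$$\int_D\big(|\nabla u|^p+j_E(u)\big)\,dx+\Lambda\int_{D\setminus B}|u-u_0|^2\,dx>E.$$

*Proof.* We find a fine grid whose cells have charges in some $G_K$. Passing to coarser grids, we lower the index one unit at a time, until all charges vanish. This contradicts the linking of $u$ with the trunk.

*Step 1. The potential.* Put $E'=8pE$. Let $C_0,C_1\ge1$ be constants depending only on $p$, to be fixed in Step 4. Define

$$L(k,A)=\big\lceil p\,2^{k+2}e^{C_0A}\big\rceil,\qquad\rho_{-1}=\tfrac12,\qquad\rho_k=\frac{\rho_{k-1}}{L(k,2E'\varepsilon_k^{-p})},$$

$$J_k=C_1\Big(\frac{E'}{\rho_k\varepsilon_k^{p-1}}\Big)^p,\qquad j_E(\xi)=\sum_{k\ge0}J_k\Big(4-\frac{\operatorname{dist}(\xi,\Gamma_k)}{\varepsilon_k}\Big)_+.$$

The sum is locally finite, with at most two nonzero terms at any point. Property (i) follows from Lemma 3.1.

The numbers $\varepsilon_k^{-p}=4^{(k+4)p}h_{k+1}^{p'}$ grow at least geometrically. Hence

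$$h_{k+1}^{p'}\le\log(1/\rho_k)\le C(E)\,4^{kp}h_{k+1}^{p'},\tag{3.5}$$

and $\log J_k$ has an upper bound of the same form. For $s>p'$ this bound is $o(h_k^s)$. As $|\xi|\ge h_k/2$ on the support of the $k$-th term for $k\ge1$, we obtain (ii).

The number $\Lambda=\Lambda(p,E)$ will be fixed in Step 6. Suppose that (iii) fails for a tame $u=(y,t)$, and put

$$e=|\nabla u|^p+j_E(u)+\Lambda1_{D\setminus B}|u-u_0|^2,\qquad b_k=4^{kp}|\nabla u|^p+\varepsilon_k^{-p}1_{\{|y_p|<\varepsilon_k\}}|\nabla y_p|^p.$$

Then $\int_De\le E$ and $b_k\le2\varepsilon_k^{-p}e$.

*Step 2. Grids.* A *grid* $S$ of mesh $\rho$ is a translate of the union of the hyperplanes $\{x_i\in\rho Z\}$, $i=1,\dots,p$. A *block* is a closed cube with boundary in $S$. A *cell* is a block of side $\rho$ contained in $D$. For $f\ge0$ write

$$[f]_S=\rho\int_{S\cap D}f\,d\mathcal H^{p-1}.$$

The mean of $[f]_S$ over all translations is $p\int_Df$. For an integer $L$, the mean of $[f]_{S'}$ over the $L^p$ subgrids $S'\subset S$ of mesh $L\rho$ is $[f]_S$.

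For almost every translation, $u$ is continuous on the union of the cell boundaries and belongs to $W^{1,p}$ on the faces of blocks in $D$, with tangential derivatives given by $\nabla u$. We use only such grids and their subgrids. On a face $F$, which has dimension $p-1$, Morrey's inequality reads

$$|f(x)-f(x')|^p\le C|x-x'|\int_F|\nabla f|^p\,d\mathcal H^{p-1}.\tag{3.6}$$

*Step 3. The first grid.* Say that a grid $S$ is *adapted to $k$* if, for some number $A\ge[b_k]_S$, its mesh satisfies

$$\rho=\rho_{k-1}/L(k,A)\ge\rho_k.$$

Every grid of mesh $\rho_k$ with $[e]_S\le E'$ is adapted to $k$, with $A=2E'\varepsilon_k^{-p}$.

We claim that there are $K\ge1$ and a grid $S_K$, adapted to $K$, such that

$$[e]_{S_K}\le4pE,\qquad|u|\le h_{K+1}-1\ \text{ on the cell boundaries}.\tag{3.7}$$

If $u$ is bounded, take $K$ large and a suitable translate of the grid of mesh $\rho_K$.

If (3.4) holds, let $K\to\infty$ along a sequence on which the quantity in (3.4) is bounded. In the rest of this step constants may depend on $u$. Put $A=4p\int_Db_K$ and $\rho=\rho_{K-1}/L(K,A)$. Then

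$$A\le C\big(4^{Kp}+\varepsilon_K^{1/p-p}\big)\le C4^{Kp}h_{K+1}^{1+1/p}.$$

Since $1+1/p<p'$, it follows from (3.1) and (3.5) that

$$\log(1/\rho)\le C4^{Kp}\big(h_K^{p'}+h_{K+1}^{1+1/p}\big)=o\big(h_{K+1}^{p'}\big).\tag{3.8}$$

In particular $\rho\ge\rho_K$ for large $K$.

By Trudinger's theorem, $\exp(|u|^{p'})\in L^1(D)$. Chebyshev's inequality gives a grid $S_K$ of mesh $\rho$ with $[f]_{S_K}\le4p\int_Df$ for each of the three functions $f=e,\ b_K,\ \exp(|u|^{p'})$. On every face $F$ of a cell,

$$\rho^p\min_F\exp(|u|^{p'})\le C.$$

Thus $\min_F|u|=o(h_{K+1})$ by (3.8), uniformly in $F$. By (3.6), the oscillation of $u$ on $F$ is at most $CE^{1/p}$. This proves (3.7) for large $K$.

Now fix $K$ and $S_K$. Choose a smooth $\tilde u:R^p\to R^{p+1}$ such that, on the cell boundaries,

$$|\tilde u-u|\le\varepsilon_K/2,\qquad\tilde u\notin\Gamma.$$

The second condition is achieved by adding a small constant. Indeed, the excluded constants form a countable union of Lipschitz images of $p$-dimensional sets, which is null in $R^{p+1}$.

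The charge of a block $Q\subset D$ will mean the charge of $\tilde u|_{\partial Q}$. By additivity of the degree, it is the sum of the charges of the cells in $Q$. By (3.3) and (3.7), all cells of $S_K$ have charges in $G_K$.

*Step 4. The cost of a charge.* Let $0\le k\le K$. Suppose that $S\subset S_K$ is a grid adapted to $k$, with mesh $\rho$ and associated number $A$. Suppose also that $[e]_S\le E'$ and that all cells of $S$ have charges in $G_k$.

We first show that

$$\operatorname{dist}(u,\Gamma_k)\ge2\varepsilon_k\ \text{ on the cell boundaries of }S.\tag{3.9}$$

Suppose this fails at a point $x$ of a face $F$. By (3.6), $\operatorname{dist}(u,\Gamma_k)\le3\varepsilon_k$ on $F\cap B(x,c\rho\varepsilon_k^p/E')$, where $c=c(p)>0$. There $j_E(u)\ge J_k$. Hence, with $c'=c'(p)>0$,

$$E'\ge c'J_k\,\rho^p(\varepsilon_k^p/E')^{p-1}\ge c'C_1E'.$$

We fix $C_1>1/c'$, and (3.9) follows.

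Call a block of $S$ *active* if it lies in $D$ and its charge is not in $G_{k-1}$. Let $Q$ be active, of side $\ell\rho$. Apply Lemma 3.2 to $\tilde u$, using (3.9) and $|\tilde u-u|\le\varepsilon_k/2$. On $\partial Q$, either $u$ has oscillation at least $4^{-k-3}$, or $T_{\varepsilon_k}y_p$ has oscillation $2\varepsilon_k$. In both cases (3.6) gives

$$\rho\int_{\partial Q}b_k\,d\mathcal H^{p-1}\ge\frac{c_0}{\ell},\tag{3.10}$$

with $c_0=c_0(p)\in(0,1]$. We fix $C_0=4/c_0$.

*Step 5. Passing to a coarser grid.* Under the assumptions of Step 4, we find a subgrid $S'\subset S$ of mesh $\rho_{k-1}$ whose cells have charges in $G_{k-1}$, and for which

$$[e]_{S'}\le(1-2^{-k-2})^{-1}[e]_S.\tag{3.11}$$

The argument uses a discrete form of the ball construction of Jerrard [12] and Sandier [14]. Side lengths are measured in units of $\rho$.

By (3.10), the number $n$ of active cells is at most $2A/c_0$. Two intersecting blocks of sides $\ell,\ell'$ lie in a block of side $\ell+\ell'$. Merging repeatedly, we enclose the active cells in pairwise disjoint blocks whose sides have sum $n$.

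At stage $i=0,1,\dots$, if the family has an active member $Q_i$, enlarge it by one layer and merge again until the family is disjoint. Before stage $i$ the sum of the sides is $n+2i$. After that stage, $Q_i$ lies in the interior of a member of every later family. The boundaries $\partial Q_i$ are therefore pairwise disjoint. If $i_0\ge1$ stages are performed, (3.10) yields

$$A\ge\sum_{i<i_0}\frac{c_0}{n+2i}\ge\frac{c_0}2\log\frac{n+2i_0}n.$$

So the process stops. The final family has no active member, every active cell lies in one of its members, and the sum of its sides is at most

$$n\,e^{2A/c_0}\le e^{C_0A}.$$

If $n=0$, the family is empty.

Consider the subgrids of mesh $L(k,A)\rho=\rho_{k-1}$. The proportion of them that meet the interior of a final block is at most

$$p\,e^{C_0A}/L(k,A)\le2^{-k-2}.$$

By the mean value formula of Step 2, one of the remaining subgrids, $S'$, satisfies (3.11). Each cell of $S'$ is a nonoverlapping union of final blocks and inactive cells of $S$. These blocks lie in $D$ and are not active. Hence the charge of the cell is in $G_{k-1}$.

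*Step 6. Conclusion.* Apply Step 5 for $k=K,K-1,\dots,0$. Since $\prod_{k\ge0}(1-2^{-k-2})\ge\frac12$, every grid obtained satisfies $[e]_S\le8pE=E'$. The assumptions of Step 4 therefore hold each time. We end with a grid of mesh $\frac12$ all of whose cells have charge zero.

This grid has a block $Q$ with $[-1,1]^p\subset Q\subset D$. Its charge is zero. On $\partial Q$ we have $u_0=(x,0)$ and

$$\int_{\partial Q}\big(|\nabla u|^p+\Lambda|u-u_0|^2\big)\,d\mathcal H^{p-1}\le2E'.$$

By (3.6), the Hölder seminorm of $u-u_0$ on each face is bounded in terms of $p$ and $E$. We can thus fix $\Lambda=\Lambda(p,E)$ so large that $|u-u_0|\le\frac14$ on $\partial Q$. Then $|\tilde u(x)-(x,0)|<\frac12$ there, and the charge of $Q$ is identically 1. This contradiction proves (iii). ∎

We come to the main result.

**Theorem 3.4** Let $p\in\{2,\dots,m\}$, $N>p$ and $M>0$. There are $g\in C_c^\infty(\Omega;R^N)$ and a real-analytic $j:R^N\to R$, with

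$$|\xi|^2\le j(\xi)\le C_s\exp(|\xi|^s)\quad\text{for every }s>p',$$

such that

$$I(u)\ge\min_VI+M$$

whenever $u\in V$ is bounded or satisfies $\Delta_pu\in L^1_{loc}(\Omega;R^N)$. In particular, $I$ has a Lavrentiev gap, every solution of (P) is unbounded, and no solution of (P) solves (Q).

*Proof. Step 1. A competitor.* Regard $R^{p+1}$ as a coordinate subspace of $R^N$, with orthogonal projection $\Pi$. Fix $x_0\in\Omega$ and a small $r>0$. Write $x=x_0+r(x',x'')$ with $x'\in R^{m-p+1}$ and $x''\in R^{p-1}$, and put

$$z(x)=(|x'|-3,\ x'')\in R^p.$$

The set $\Omega'=\{x:z(x)\in D\}$ is parametrized by

$$\Psi(z,\vartheta)=x_0+r\big((3+z_1)\vartheta,z_2,\dots,z_p\big),\qquad z\in D,\ \vartheta\in S^{m-p}.$$

The derivatives of $\Psi$ and of its inverse are bounded. When $m=p$, the sphere consists of two points.

For small $r$ there is $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{|z(x)|\le4\sqrt p\}$. Define

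$$Z=\zeta z+4(1-\zeta)e_1,\qquad\xi_0=(4e_1,0),\qquad\bar u=u_0\circ Z-\xi_0.$$

On $\Omega'$ we have $Z=z$. Where $\zeta<1$, we have $|z|\ge4$ and $z_1\ge-3$, so

$$|Z|^2\ge16\zeta^2+16(1-\zeta)^2-24\zeta(1-\zeta)\ge2.$$

Thus $|Z|>1$ outside $\Omega'$, and there $\bar u=(Z-4e_1,0)$. It follows that $\bar u\in V$. Moreover, $j_E(\bar u+\xi_0)=0$ a.e. for every $E$. Put $E_0=\int_\Omega|\nabla\bar u|^p+1$.

*Step 2. Tame slices.* For $u\in V$ set $u_\vartheta=\Pi u(\Psi(\cdot,\vartheta))+\xi_0$. For a.e. $\vartheta$ this map belongs to $W^{1,p}(D;R^{p+1})$, and $\bar u_\vartheta=u_0$. If $u$ is bounded, almost all $u_\vartheta$ are tame.

Suppose that $\Delta_pu=f\in L^1_{loc}$. As in the theory of equations with integrable data [4], test the $p$-th equation with $\zeta T_\varepsilon u_p$. This function is bounded, compactly supported and in $W^{1,p}$, so it is admissible by mollification. Since $p\ge2$, we obtain

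$$\int_{\Omega'\cap\{|u_p|<\varepsilon\}}|\nabla u_p|^p\le\int_{\{|u_p|<\varepsilon\}}\zeta|\nabla u|^{p-2}|\nabla u_p|^2\le\varepsilon\int_\Omega\big(\zeta|f|+|\nabla\zeta||\nabla u|^{p-1}\big).$$

The $p$-th component of $\xi_0$ is zero. Fubini's theorem and Fatou's lemma now show that $u_\vartheta$ satisfies (3.4) for a.e. $\vartheta$.

In both cases we may integrate Proposition 3.3(iii) over $\vartheta$. This gives

$$\int_\Omega\big(|\nabla u|^p+j_E(\Pi u+\xi_0)+\Lambda|u-\bar u|^2\big)\ge c_\Psi E,\tag{3.12}$$

where $c_\Psi>0$ does not depend on $E$.

*Step 3. The data.* Fix $E\ge1$ with $c_\Psi E\ge2(E_0+M+2)$, and take $j_E$ and $\Lambda$ from Proposition 3.3. Choose $\psi\in C_c^\infty(\Omega;R^N)$ with $\Lambda\|\psi-\bar u\|_{L^2}^2\le1$, and put $g=2\Lambda\psi$. By Whitney's theorem there is a real-analytic $j$ with

$$0\le j(\xi)-j_E(\Pi\xi+\xi_0)-\Lambda|\xi|^2\le1/|\Omega|.$$

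It has the required growth. For

$$H(u)=\int_\Omega\big(|\nabla u|^p+j_E(\Pi u+\xi_0)+\Lambda|u-\psi|^2\big)$$

we have $H\le I+\Lambda\|\psi\|_{L^2}^2\le H+1$ and $H(\bar u)\le E_0$.

The left side of (3.12) is at most $2H(u)+2$. Every $u$ considered in Step 2 therefore satisfies $H(u)\ge E_0+M+1$, and hence $I(u)\ge I(\bar u)+M$. Finally, since $g$ is smooth, every solution of (Q) has $\Delta_pu\in L^1_{loc}$. ∎

## 4 Concluding Remarks

Theorems 2.2 and 3.4 combine into the following characterization.

**Theorem 4.1** Let $1\le p<\infty$, $N>p$ and $s>0$. The functional (1.1) has a Lavrentiev gap for some $g\in V^\star$ and some continuous $j$ with $0\le j(\xi)\le C\exp(|\xi|^s)$ if and only if

$$p\in\{2,\dots,m\}\quad\text{and}\quad s>\frac p{p-1}.$$

When $p=m$, the load can be replaced by an affine boundary condition on the ball.

**Theorem 4.2** Let $p\ge2$ be an integer and $M>0$. There is a real-analytic $j:R^{p+1}\to[0,\infty)$ with the following property. Consider $\int_B(|\nabla u|^p+j(u))\,dx$ on the maps $u\in W^{1,p}(B;R^{p+1})$ with boundary values $(x,0)$. At every bounded map of this class, and at every map of this class with $\Delta_pu\in L^1(B)$, the integral exceeds its minimum by at least $M$.

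*Proof.* Extend $u$ to $D$ by $(x,0)$. If $\Delta_pu=f\in L^1(B)$, test the $p$-th equation with $T_\varepsilon u_p-T_\varepsilon x_p\in W^{1,p}_0(B)\cap L^\infty(B)$. For $\varepsilon\le1$, Hölder's inequality gives

$$\int_{B\cap\{|u_p|<\varepsilon\}}|\nabla u_p|^p\le2\varepsilon\|f\|_{L^1}+\int_{B\cap\{|x_p|<\varepsilon\}}|\nabla u|^{p-1}\le C\varepsilon^{1/p}.$$

The contribution of $D\setminus B$ is $O(\varepsilon)$. So the extension is tame in both cases. Apply Proposition 3.3 with $E=\int_D|\nabla u_0|^p+M+1$, choose a real-analytic $j$ with $j_E\le j\le j_E+1/|B|$, and compare $u$ with $u_0$. ∎

For $p=2$ this concerns the semilinear system $2\Delta u=\nabla j(u)$ in the unit disc. Its energy has minimizers, but all of them are unbounded and none solves the system with an integrable right side.

The existence proof in [13] passes through finite dimensional subspaces of $V\cap L^\infty$. In the situation of Theorem 3.4 no such scheme can reach the global minimum, and this includes conforming finite elements. The unilateral restrictions of [13] thus cannot be replaced by coercivity and analyticity. Under (A) or (B), on the other hand, bounded maps give the correct infimum. By (2.2), this remains true when $\int|\nabla u|^p$ is replaced by any continuous functional on $V$.

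For $N=1$ there is no gap for any $p$. This is contained in the much more general scalar results of Bousquet, Mariconda and Treu [5]. Well-known examples of gaps rest on other mechanisms: coupling of the gradient with $x$ or $u$ [1, 18], a constraint on the values [10], or the Jacobian and invertibility conditions of elasticity [2]. Minimizers violating the Euler–Lagrange equation go back to Ball and Mizel [1]. We know of no earlier example of either phenomenon for (1.1) with a smooth nonnegative potential and smooth data.

The closest earlier work is that of Bousquet, Ponce and Van Schaftingen [6] on maps into complete noncompact manifolds. They proved that bounded maps are dense for noninteger $p$ and that density can fail for integer $p$. The special role of integers, and the use of thin ends of finite volume, are due to them. Their obstruction relies on the map being confined to the manifold. A finite potential allows it to leave on a set of small measure, and the branching tree and Proposition 3.3 are what control this freedom.

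One range is left undecided: $p\in\{2,\dots,m\}$ and $2\le N\le p$, with growth beyond (B). For the Dirichlet integral this is the single case $N=2$.
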